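# Algorithmic Stability and Exact Gaussian Tails for the Generalization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the tail probability of the generalization error of a uniformly stable algorithm up to a factor $1+o(1)$. Divided by the standard error of the training costs, the difference between risk and empirical error has the tail of a standard normal variable. The relative error depends optimally on the stability constant $\beta$. The resulting PAC bound has the exact normal quantile in its leading term. Its stability term is of order $\beta$, where the best previous bound has $\beta\ln(1/\delta)$, for as long as $\beta\ln(1/\delta)$ stays below a fixed fraction of the leading term. We apply the result to regularization networks.

## 1 Introduction

A learning algorithm is stable when no single example has much influence on the cost of its output. Bousquet and Elisseeff [5, 6] showed that this property alone yields exponential bounds on the generalization error. For $m$ examples, costs in $[0,M]$, stability $\beta$ and confidence $1-\delta$, their bound is of order $(\beta\sqrt m+M/\sqrt m)\sqrt{\ln(1/\delta)}$. Feldman and Vondrák [12, 13] and Bousquet, Klochkov and Zhivotovskiy [7] reduced the stability term to $\beta\ln m\ln(1/\delta)$. Nguyen-Cung and Nguyen [16, 17] removed the factor $\ln m$ and brought the variance of the cost into the sampling term. The remaining term $\beta\ln(1/\delta)$ is attained in the worst case [10, 17].

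These results give the order of the deviations, so they locate the tail probability only up to a constant in the exponent. Much more is known for a fixed hypothesis evaluated on fresh data. There Student's statistic has a normal tail, with small relative error, far into the range of moderate deviations [14]. We prove that the same holds for a stable algorithm evaluated on its own training set. When the sampling term dominates, the fluctuation of size $\beta\ln(1/\delta)$ turns out to be a change in the variance of the learned cost. The empirical variance records this change, and only a term of order $\beta$ is left.

Central limit theorems under stability assumptions are known for cross-validation [2, 3], and normal approximations are known for statistics with small second differences [15]. They control absolute errors, which say little about small probabilities. The general theorems for nonlinear statistics in [9, 19] involve the total effect of the individual examples on the nonlinear remainder. The direct estimate of that quantity from uniform stability is proportional to $m\beta$, whereas our error is proportional to $\sqrt m\,\beta$.

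Section 2 fixes the notation and recalls the best known bound. Section 3 states and proves the main theorem and shows that its dependence on $\beta$ is tight. Section 4 treats regularization networks, and Section 5 lists open questions.

## 2 Notations and Definitions

The training set $S=(z_1,\dots,z_m)$ is drawn i.i.d. from a distribution $D$ on $\mathcal Z=\mathcal X\times\mathcal Y$. A deterministic algorithm $A$, which need not be symmetric, maps $S$ to a function $f_S$. All functions are assumed measurable. For a cost $c$, the risk and the empirical error are

$$R(f)=\mathbf E_{z\sim D}[c(f,z)],\qquad R_m(f)=\frac1m\sum_{i=1}^m c(f,z_i).$$

We write $S^i$ for $S$ with $z_i$ replaced by $z_i'$.

**Definition 1 (Uniform stability [5])** *The algorithm $A$ is $\beta$-stable if $|c(f_S,z)-c(f_{S^i},z)|\le\beta$ for all $S$, $i$, $z_i'$ and $z$.*

In the same way, a function $q(S,z)$ is *$b$-stable* if $|q(S,z)-q(S^i,z)|\le b$ always holds. The true and empirical variances of the learned cost are

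$$\sigma_S^2=\mathrm{Var}_{z\sim D}\,[c(f_S,z)],\qquad \hat\sigma_S^2=\frac1m\sum_{i=1}^m\big(c(f_S,z_i)-R_m(f_S)\big)^2 .$$

Let $\sigma=\mathbf E[\sigma_S]$. When $\sigma>0$ and the cost lies in $[0,M]$, we set

$$\eta=\frac{\beta\sqrt m}{\sigma},\qquad \rho=\frac{M}{\sigma\sqrt m}.\tag{1}$$

Thus $\eta$ compares $\beta$ with the standard error $\sigma/\sqrt m$, while $\rho$ is the usual Berry–Esseen ratio for bounded variables.

The upper tail of the standard normal law is $\bar\Phi$. For $0<\delta\le1/2$, we define $t_\delta$ by $\bar\Phi(t_\delta)=\delta$ and put $\ell=\ln(e/\delta)$. The letter $C$ and the notation $O(\cdot)$ stand for universal constants that may change from line to line. The $L_p$ norm of a random variable is $\|\cdot\|_p$, and $\mu(u)$ is the integral of $u$ under $\mu$.

The best previous bound [17] states that with probability at least $1-\delta$,

$$|R(f_S)-R_m(f_S)|\le C\Big(\sigma_S\sqrt{\frac{\ell}{m}}+\beta\ell+\frac{M\ell}{m}\Big).\tag{2}$$

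## 3 Main result

**Theorem 2** *There are universal constants $c_0,C_0,C>0$ with the following property. Let $A$ be $\beta$-stable, with $0\le c(f_S,z)\le M$ for all $S$ and $z$. If $\sigma>0$, $t\ge0$ and $(1+t)(\eta+\rho)\le c_0$, then*

$$\left|\frac{\mathbf P\big[R(f_S)-R_m(f_S)>t\,\hat\sigma_S/\sqrt m\big]}{\bar\Phi(t)}-1\right|\le\exp\Big(C_0(1+t)\eta+C_0(1+t)^3\rho\Big)-1.\tag{3}$$

*Moreover, for any $m\ge1$ and $0<\delta\le1/2$, with probability at least $1-\delta$,*

$$R(f_S)-R_m(f_S)\le\max\Big\{\frac{t_\delta\,\hat\sigma_S}{\sqrt m},\;C\beta\ell\Big\}+C\Big(\beta+\frac{M\ell}{m}\Big).\tag{4}$$

*Both statements also hold for $R_m(f_S)-R(f_S)$.*

By (3), the tail is $(1+o(1))\bar\Phi(t)$ whenever $1+t=o(\min\{\eta^{-1},\rho^{-1/3}\})$. The term in $\rho$ is the one that appears for a fixed hypothesis [14]. If $M$ and $\sigma$ are of order one, stability $\beta=O(m^{-2/3})$ already gives the whole classical range $t=o(m^{1/6})$.

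For comparison, the method of [17] writes the error as an i.i.d. average plus a remainder of order $\beta\ell$. This displaces the level $t$ by $\eta t^2$, so it can identify the tail only for $t=o(\eta^{-1/3})$.

Inequality (4) replaces the first term of (2) by the exact normal quantile times an observable standard error. As long as this term attains the maximum, stability costs $C\beta$ whatever the confidence. The worst-case order of (2) is unchanged, as it must be: the lower bounds of [10, 17] show that the second entry of the maximum cannot be dropped.

The proof uses Cramér's change of measure [18], with two additions. The direction of the tilt is chosen as a fixed point, in the spirit of mean-field approximation [8]. This makes the fluctuation of order $\beta\ell$ cancel against that of $\hat\sigma_S$. We also show that the remainder stays small when the linear part is confined to a very short interval, which avoids a logarithmic loss. We begin with the moment estimates.

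### 3.1 Moment bounds

Besides the inequalities of McDiarmid, Bernstein, Khintchine and Berry–Esseen [4, 18], we use the following result.

**Theorem 3** *(Nguyen-Cung and Nguyen [17, Theorem 1], real-valued case). Let $\xi_1,\dots,\xi_n$ be independent. Let $h_1,\dots,h_n$ be integrable functions of them with $\mathbf E[h_i\mid\xi_i]=0$ and $\mathbf E[h_i\mid(\xi_j)_{j\ne i}]=0$. Suppose that for $j\neq i$, changing $\xi_j$ changes $h_i$ by at most $\gamma_{ij}$. Then for $p\ge2$,*

$$\Big\|\sum_i h_i\Big\|_p\le15\,p\,\Big(\sum_{i\ne j}\gamma_{ij}^2\Big)^{1/2}.$$

We need a version in which the effect of a replacement depends on the two examples involved. It follows from the two-copy argument used in [16].

**Lemma 1** *Let $n\le m$, and let $S=(z_1,\dots,z_n)$ and $z_1',\dots,z_n'$ be i.i.d. with law $\mu$. Let $q(S,z)$ be bounded; it may also depend on a random element independent of these variables. Suppose that replacing $z_j$ by any $z'$ changes $q(S,z)$ by at most $\gamma(z_j,z')$, where $\gamma$ is symmetric. Then for $p\ge2$,*

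$$\Big\|\sum_{i}\big(q(S,z_i)-\mu(q(S,\cdot))\big)\Big\|_p\le31p\sqrt m\,\Big\|\Big(\sum_j\gamma(z_j,z_j')^2\Big)^{1/2}\Big\|_p+\sqrt{pm}\,\max_i\|q(S,z_i)-q(S,z_i')\|_p .$$

**Proof:** Let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs. Let $S_\varepsilon$ contain $z_i$ if $\varepsilon_i=1$ and $z_i'$ otherwise, and put $F_i=q(S_\varepsilon,z_i)-q(S_\varepsilon,z_i')$. By Jensen's inequality and exchangeability of each pair, the left side is at most $\|\sum_i\varepsilon_iF_i\|_p$.

Condition on everything except $\varepsilon$, and write $\gamma_j=\gamma(z_j,z_j')$ and $G=(\sum_j\gamma_j^2)^{1/2}$. Flipping $\varepsilon_j$ changes $F_i$ by at most $2\gamma_j$. Split

$$F_i=(F_i-\mathbf E_{\varepsilon_i}F_i)+(\mathbf E_{\varepsilon_i}F_i-\mathbf E_\varepsilon F_i)+\mathbf E_\varepsilon F_i .$$

The first part contributes at most $\sum_i\gamma_i\le\sqrt m\,G$ to the conditional $L_p$ norm. The second contributes at most $30p\sqrt m\,G$ by Theorem 3. The third contributes at most $\sqrt p\,(\sum_i(\mathbf E_\varepsilon F_i)^2)^{1/2}$ by Khintchine's inequality.

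Now take the $L_p$ norm over the conditioning. For the third part, use the triangle inequality in $L_{p/2}$ and $\|\mathbf E_\varepsilon F_i\|_p\le\|F_i\|_p=\|q(S,z_i)-q(S,z_i')\|_p$. ◇

For $S\sim\mu^m$ and a bounded function $q(S,z)$, define

$$\bar q(z)=\mathbf E_S[q(S,z)],\qquad \Gamma_q=\frac1{\sqrt m}\sum_{i=1}^m\big(q(S,z_i)-\mu(q(S,\cdot))\big).$$

**Lemma 2** *If $q$ is bounded and $b$-stable, then for all $p\ge2$ and all $z$,*

$$\|q(S,z)-\bar q(z)\|_p\le Cb\sqrt{mp},\tag{5}$$

$$\|\Gamma_q\|_p\le C\Big(pb\sqrt m+\sqrt{p\,\mathrm{Var}_\mu(\bar q)}+\frac{p\sup|\bar q|}{\sqrt m}\Big).\tag{6}$$

**Proof:** Inequality (5) is the moment form of McDiarmid's inequality. For (6), write $\Gamma_q=\Gamma_{q-\bar q}+\Gamma_{\bar q}$. Bernstein's inequality bounds $\|\Gamma_{\bar q}\|_p$ by the last two terms, so we may assume $\bar q=0$. Since $z_i'$ is independent of $S$ and $z_i$ is independent of $S^i$, inequality (5) gives

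$$\|q(S,z_i')\|_p+\|q(S,z_i)\|_p\le\|q(S,z_i')\|_p+\|q(S^i,z_i)\|_p+b\le Cb\sqrt{mp}.\tag{7}$$

It remains to apply Lemma 1 with $\gamma\equiv b$. ◇

### 3.2 Moment bounds on a short interval

In this subsection $m\ge2$ and $1\le B\le\sqrt m$. We fix a function $v$ with

$$\mu(v)=0,\qquad \tfrac12\le\mu(v^2)\le2,\qquad|v|\le B,\tag{8}$$

and set $V=m^{-1/2}\sum_iv(z_i)$ and $h=B/\sqrt m$. For a tuple $U$ of examples, $v[U]$ denotes the sum of $v$ over its entries.

The next lemma finds, inside a block of examples, a fair coin that moves $v[\cdot]$ by at least $2B$ while changing only $O(B)$ entries. It is a Bernoulli decomposition (see [1]) with added control of the Hamming distance.

**Lemma 3** *Let $L=\lceil32B^2\rceil$. There are a universal constant $\pi_0\in(0,1)$ and a random pair $(U^-,U^+)$ of $L$-tuples such that*

- *$U^-$ and $U^+$ differ in at most $200B$ entries;*
- *$v[U^+]-v[U^-]\ge2B$;*
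- *the laws $\nu_\pm$ of $U^\pm$ satisfy $\pi_0(\nu_-+\nu_+)/2\le\mu^L$.*

**Proof:** Let $\mu_\pm=(1\pm v/B)\mu$. These probability measures have the common part $(1-|v|/B)\mu$. Their remaining parts are carried by $\{v>0\}$ and $\{v<0\}$ respectively. They can therefore be coupled so that the two points differ with probability $\mu(|v|)/B\le\sqrt2/B$, and so that the increment of $v$ lies in $[0,2B]$. The mean increment is $2\mu(v^2)/B\ge1/B$.

Take $L\le 33B^2$ independent copies of this coupling. We exclude three kinds of outcome.

1. The total increment has mean $d\ge32B$ and variance at most $2Bd$. By Chebyshev's inequality it is below $d/2$ with probability at most $1/4$.
2. The number of differing entries has mean at most $47B$. It exceeds $200B$ with probability at most $1/4$.
3. Under $\mu_\pm^L$, the density $d\mu_\pm^L/d\mu^L$ has mean $(1+\mu(v^2)/B^2)^L\le e^{66}$. For each sign, it exceeds $8e^{66}$ with probability at most $1/8$.

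With probability at least $1/4$ none of these occurs, and we condition on that event. Both conditional marginals are at most $32e^{66}\mu^L$, so $\pi_0=e^{-66}/32$ works. ◇

For a function $F$ of $S\sim\mu^m$, define

$$\|F\|_{p,V}=\sup_{w\ge h}\left(\frac{\mathbf E\big[|F|^p\,\mathbf 1\{|V|\le w\}\big]}{\min(w,1)}\right)^{1/p}.$$

This is a supremum of $L_p$ norms, so it satisfies Minkowski's inequality, including the integral form. Also $\|F\|_p\le\|F\|_{p,V}$ and $\|F^2\|_{p,V}=\|F\|_{2p,V}^2$.

**Lemma 4** *For all $p\ge2$ we have $\|1\|_{p,V}\le C$, and (5) and (6) remain true with $\|\cdot\|_{p,V}$ in place of $\|\cdot\|_p$.*

**Proof:** If $w\ge1$ or $p\ge h^{-2}$, then $\min(w,1)^{-1/p}\le C$ and Lemma 2 suffices. Otherwise, cover $[-w,w]$ by at most $3w/h$ intervals $[a,a+h]$ with $|a|\le1$. It is then enough to prove the asserted bounds for

$$\Big(h^{-1}\,\mathbf E\big[|F|^p\,\mathbf 1\{V\in[a,a+h]\}\big]\Big)^{1/p},\qquad |a|\le1,\quad p\le h^{-2}.$$

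*A chain through half of the sample.* Split the indices into two sets $I$ and $J$, each of size at least $m/3$. Divide $J$ into $\lfloor|J|/L\rfloor$ blocks of length $L$ and some leftover indices.

By Lemma 3, we may generate the blocks independently as follows. With probability $\pi_0$ a block is *active*: we draw a pair $(U^-,U^+)$ and choose one member by a fair coin. Otherwise we draw the block from the normalized remainder of $\mu^L$.

Let $N$ be the number of active blocks. To generate their coins, order them uniformly at random, draw $K\sim\mathrm{Binomial}(N,1/2)$, and choose $U^+$ in the first $K$ of them. Let $\mathcal G$ denote all the randomness used for $S_J$ except $K$.

Given $\mathcal G$, we have a chain $S_J^0,\dots,S_J^N$ with $S_J=S_J^K$. Consecutive members differ in at most $200B$ entries, and the numbers $v_k=v[S_J^k]$ satisfy $v_{k+1}-v_k\ge2B$.

As in Erdős's solution of the Littlewood–Offord problem [11], the chain meets a short interval at most once. Indeed, given $S_I$ and $\mathcal G$, at most one value of $K$ puts $V$ in $[a,a+h]$. That value has conditional probability at most $(N+1)^{-1/2}$. Since $N$ is binomial, $\mathbf E[(N+1)^{-1}]\le L/(\pi_0|J|)\le Ch^2$. By Cauchy–Schwarz, every function $\tilde F$ of $(S_I,\mathcal G)$ therefore satisfies

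$$h^{-1}\,\mathbf E\big[|\tilde F|^p\,\mathbf 1\{V\in[a,a+h]\}\big]\le C\,\|\tilde F\|_{2p}^p .\tag{9}$$

Taking $\tilde F=1$ proves the first claim.

For (6) it is enough to bound the part of $\Gamma_q$ with $i\in I$, because the roles of $I$ and $J$ can be exchanged. The corresponding part of $\Gamma_{\bar q}$ depends only on $S_I$, and is bounded by (9) and Bernstein's inequality. We may thus assume $\bar q=0$ in both (5) and (6).

*Eliminating $K$.* Let $\iota:\mathbb R\to[0,N]$ be the continuous function that equals $k$ on $[v_k-B,v_k]$, is affine between these intervals, and is constant beyond them. It is $(1/B)$-Lipschitz. Extend $k\mapsto q((S_I,S_J^k),z)$ to real $k\in[0,N]$ by linear interpolation; this extension is $200Bb$-Lipschitz. Let $\tilde q(S_I,z)$ be its value at

$$k=\iota\big(a\sqrt m-v[S_I]\big).$$

The function $\tilde q$ depends on $\mathcal G$ but not on $K$. It has three properties.

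(i) If $V\in[a,a+h]$, then $a\sqrt m-v[S_I]\in[v_K-B,v_K]$, so $\tilde q(S_I,\cdot)=q(S,\cdot)$.

(ii) For $j\in I$, replacing $z_j$ by $z'$ changes $\tilde q$ by at most $\gamma(z_j,z')=b\,(1+200|v(z_j)-v(z')|)$.

(iii) Since $\iota(v_K)=K$, we always have $|\tilde q(S_I,z)-q(S,z)|\le200\,b\sqrt m\,|V-a|$.

For $p\le h^{-2}$, Bernstein's inequality gives $\|V-a\|_{2p}\le C\sqrt p$ and $\|\sum_jv(z_j)^2\|_p\le Cm$. By (iii), (5) and (7), the variables $\tilde q(S_I,z)$, $\tilde q(S_I,z_i)$ and $\tilde q(S_I,z_i')$ all have $L_{2p}$ norm at most $Cb\sqrt{mp}$. Together with (i) and (9), this proves the local form of (5).

By (ii), $\|(\sum_{j\in I}\gamma(z_j,z_j')^2)^{1/2}\|_{2p}\le Cb\sqrt m$. Lemma 1 now gives

$$\Big\|\frac1{\sqrt m}\sum_{i\in I}\big(\tilde q(S_I,z_i)-\mu(\tilde q(S_I,\cdot))\big)\Big\|_{2p}\le Cpb\sqrt m .$$

Together with (i) and (9), this proves the local form of (6). ◇

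### 3.3 Proof of Theorem 2

The statements about $R_m-R$ follow from the others by replacing $c$ with $M-c$.

**Proof of inequality (3)** We take $c_0$ as small as the argument requires. Put

$$\alpha=\eta+\rho,\qquad\omega=\eta+(1+t)^2\rho,\qquad\theta=\frac t{\sqrt m},\qquad B=\frac{4M}\sigma .$$

Then $h=4\rho$, $\theta B=4t\rho\le4c_0$ and $\alpha\le\omega$. Since $\sigma\le M/2$, we also have $B\ge8$ and $m^{-1/2}\le\rho$. In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(D)$ in the variable $z$. Define

$$g(S,z)=\frac{R(f_S)-c(f_S,z)}{\sigma},\qquad\hat s=\frac{\hat\sigma_S}{\sigma}.$$

The function $g$ is $b$-stable with $b\sqrt m=2\eta$. For every $S$, it satisfies $|g|\le B/4$, $D(g)=0$ and $\|g\|=\sigma_S/\sigma$. The event in (3) is

$$\mathcal E=\Big\{\frac1{\sqrt m}\sum_ig(S,z_i)>t\hat s\Big\}.$$

*Step 1: choice of the tilt.* Let $\mathcal U$ be the closed convex subset of $L_2(D)$ defined by $D(u)=0$, $\|u\|\le1$ and $|u|\le B/2$. For $u\in\mathcal U$, let $D_u$ be the probability measure proportional to $e^{\theta u}D$. Its density is at most $2$. Define

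$$\bar g_u(z)=\mathbf E_{S\sim D_u^m}[g(S,z)].$$

Along the segment from $u$ to $u'$, the derivative of the density has $L_1(D)$ norm at most $\sqrt2\,\theta\|u-u'\|$. The total variation distance between $D_u$ and $D_{u'}$ is thus at most $\theta\|u-u'\|$. Coupling the two samples entry by entry gives

$$\sup_z|\bar g_u(z)-\bar g_{u'}(z)|\le bm\theta\|u-u'\|=2t\eta\,\|u-u'\|.\tag{10}$$

Under $D^m$ we have $\mathbf E\|g\|=1$, and $\mathbf E\|g-\bar g_0\|^2\le mb^2/4=\eta^2$ by bounded differences. Hence $1-\eta\le\|\bar g_0\|\le1$. By (10), $1/2\le\|\bar g_u\|\le2$ for all $u\in\mathcal U$.

The map $u\mapsto\bar g_u/\|\bar g_u\|$ therefore sends $\mathcal U$ into itself, and it is Lipschitz with constant $8t\eta<1$. Let $u$ be its fixed point, and put $\mu=D_u$ and $s=\|\bar g_u\|\in[1/2,2]$. Then

$$g(S,z)=s\,u(z)+r(S,z),\qquad\|u\|=1.$$

Here $r$ is $b$-stable, $D(r)=0$ for every $S$, and $\mathbf E_{S\sim\mu^m}[r(S,z)]=0$ for every $z$.

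Let $\psi(\tau)=\ln D(e^{\tau u})$. We have $\psi(0)=\psi'(0)=0$, $\psi''(0)=1$, and $|\psi'''|\le2B$ on $[0,\theta]$. It follows that

$$m\psi(\theta)=\frac{t^2}2+O(t^3\rho),\qquad\sqrt m\,\mu(u)=t+O(t^2\rho),\qquad\mathrm{Var}_\mu(u)=1+O(t\rho).\tag{11}$$

Since $0\le\psi(\theta)\le\theta^2$, we also have

$$\Big|\frac{d\mu}{dD}-1\Big|\le C\theta(1+|u|),\qquad\Big|\frac{d\mu}{dD}-1-\theta u\Big|\le C\theta^2(1+u^2).\tag{12}$$

The function $v=u-\mu(u)$ satisfies (8). Let $V$ be its normalized sum, as in Section 3.2. For the rest of the proof of (3), expectations and norms are taken under $\mu^m$. By (11),

$$D^m(\mathcal E)=e^{-t^2/2+O(t^3\rho)}\;\mathbf E\big[e^{-tV}\mathbf 1_{\mathcal E}\big].\tag{13}$$

*Step 2: the remainder.* We have

$$\frac1{\sqrt m}\sum_ig(S,z_i)=sV+s\sqrt m\,\mu(u)+\Gamma_r+\sqrt m\,\mu(r).$$

Therefore $\mathcal E=\{V+Y>0\}$, where

$$sY=s\big(\sqrt m\,\mu(u)-t\big)+\Gamma_r+\big(\sqrt m\,\mu(r)-t\langle r,u\rangle\big)-t\big(\hat s-s-\langle r,u\rangle\big).\tag{14}$$

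The same quantity $t\langle r,u\rangle$ is the leading term of both $\sqrt m\,\mu(r)$ and $t(\hat s-s)$. This is the cancellation provided by the fixed point. We claim that for a universal $C_1\ge1$ and all $p\ge2$,

$$\|Y\|_{p,V}\le C_1(\omega+p\alpha).\tag{15}$$

The first term of (14) is a constant of size $O(t^2\rho)$. Lemma 4 bounds the norm of the second by $Cp\eta$. It also gives

$$\sup_z\|r(S,z)\|_{p,V}\le C\eta\sqrt p,\qquad\big\|\,\|r\|^2\big\|_{p,V}\le Cp\eta^2,\tag{16}$$

where the second bound follows from the first by Minkowski's inequality.

Since $D(r)=0$, the third term of (14) equals $\sqrt m\,\langle r,\,d\mu/dD-1-\theta u\rangle$. By (12) and (16), its norm is at most

$$C\sqrt m\,\theta^2\eta\sqrt p\le Ct\rho\sqrt p\le C(t^2+p)\rho .$$

For the last term, let $d=\hat s^2-s^2$. Then

$$\hat s-s=\frac{d-(\hat s-s)^2}{2s},\qquad(\hat s-s)^2\le\min\big(|d|,\,d^2/s^2\big).$$

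Write $d=2s\langle r,u\rangle+d'$, where $d'=\|r\|^2+\hat s^2-\|g\|^2$. If $|d'|\le2s|\langle r,u\rangle|$, then $d^2/s^2\le16\|r\|^2$. Otherwise $|d|\le2|d'|$. In both cases,

$$|\hat s-s-\langle r,u\rangle|\le C\Big(\|r\|^2+\big|\hat s^2-\|g\|^2\big|\Big).$$

Now $\hat s^2$ is the empirical mean of $g^2$ minus the square of the empirical mean of $g$. That square is at most $B$ times the absolute value of the empirical mean of $g$. Hence

$$\big|\hat s^2-\|g\|^2\big|\le\frac{|\Gamma_{g^2}|+B|\Gamma_g|}{\sqrt m}+|\mu(g^2)-D(g^2)|+B|\mu(g)-D(g)| .$$

By (12) and Cauchy–Schwarz, the last two terms are at most $C\theta B\|g\|\le Ct\rho(1+\|r\|^2)$.

The function $g^2$ is $2Bb$-stable. Its mean over $S$ lies in $[0,B^2]$ and has $\mu$-integral at most $2(s^2+\eta^2)\le C$, so its variance under $\mu$ is at most $CB^2$. Applying Lemma 4 to $g^2$ and to $g$ gives

$$\|\Gamma_{g^2}\|_{p,V}+B\|\Gamma_g\|_{p,V}\le CB(\sqrt p+p\alpha).$$

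Combining these estimates with (16), we obtain

$$\|\hat s-s-\langle r,u\rangle\|_{p,V}\le C\big(p\alpha^2+\rho\sqrt p+t\rho\big).\tag{17}$$

Since $t\alpha\le1$ and $t\sqrt p\le t^2+p$, multiplying (17) by $t$ gives at most $C(\omega+p\alpha)$. This proves (15).

*Step 3: removing the remainder.* The indicators of $\{V+Y>0\}$ and $\{V>0\}$ can differ only when $|V|\le|Y|$. Let $w_k=2^k\cdot6eC_1\omega$ for $k\ge0$, so that $w_0\ge h$.

Take $p_k=w_k/(2eC_1\alpha)$, which is at least $3\cdot2^k$. Then (15) gives $\|Y\|_{p_k,V}\le w_k/e$, and Markov's inequality gives

$$\mu^m\big(|V|\le2w_k,\ |Y|\ge w_k\big)\le2w_k\,e^{-p_k}.$$

We may assume $c_0\le1/(8eC_1)$, so that $2tw_k\le p_k/2$. Lemma 4 also gives $\mu^m(|V|\le w_0)\le Cw_0$. Splitting according to the size of $|V|$, we get

$$\mathbf E\big[e^{t|V|}\mathbf 1\{|V|\le|Y|\}\big]\le Cw_0e^{tw_0}+\sum_{k\ge0}2w_ke^{-p_k/2}\le C\omega\,e^{Ct\omega}.\tag{18}$$

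By the Berry–Esseen theorem and (11), the distribution function of $V$ is within $C(1+t)\rho$ of the standard normal one. The function $y\mapsto e^{-ty}\mathbf 1\{y>0\}$ has total variation at most $2$, so

$$\mathbf E\big[e^{-tV}\mathbf 1\{V>0\}\big]=e^{t^2/2}\bar\Phi(t)+O\big((1+t)\rho\big).\tag{19}$$

Finally, $e^{t^2/2}\bar\Phi(t)\ge1/(C(1+t))$. Inserting (18) and (19) in (13) yields

$$\frac{D^m(\mathcal E)}{\bar\Phi(t)}=e^{O(t^3\rho)}\Big(1+O\big((1+t)\omega\,e^{Ct\omega}\big)\Big).$$

Since $1+ye^y\le e^{2y}$ for $y\ge0$, this ratio is within $e^{C_0(1+t)\omega}-1$ of one, which is (3). ◇

**Proof of inequality (4)** Recall that $(1+t_\delta)^2\le4\ell\le C(1+t_\delta)^2$. Let $C_2=3(8C_0+2)$, and let $c_1\le\min(c_0/2,1/C_2)$ be a small universal constant.

Suppose first that $\sigma>0$ and $(1+t_\delta)\alpha\le c_1$. Put

$$\omega_\delta=\eta+(1+t_\delta)^2\rho,\qquad t=t_\delta+C_2\omega_\delta.$$

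Then $1+t\le2(1+t_\delta)$, so (3) applies. The normal hazard rate at any $y\ge0$ is at least $(1+y)/3$. The event in (3) therefore has probability at most

$$\delta\exp\Big(-\frac{C_2}3(1+t_\delta)\omega_\delta+8C_0(1+t_\delta)\omega_\delta\Big)\le\delta e^{-2\alpha}.$$

Next use (16) and (17) at level zero, where $\mu=D$ and $s\le1$. They give $\|(\hat s-1)_+\|_p\le C(\alpha\sqrt p+p\alpha^2)$. Take $p$ to be a small multiple of $\alpha^{-2}$. If $c_1$ is small enough, Markov's inequality gives

$$\mathbf P[\hat\sigma_S>2\sigma]\le e^{-1/(C\alpha^2)}\le\delta\alpha .$$

Since $e^{-2\alpha}+\alpha\le1$, with probability at least $1-\delta$ we have

$$R(f_S)-R_m(f_S)\le\frac{t_\delta\hat\sigma_S+2C_2\sigma\omega_\delta}{\sqrt m}\le\frac{t_\delta\hat\sigma_S}{\sqrt m}+2C_2\Big(\beta+\frac{4M\ell}m\Big).$$

In the remaining case, $\sigma\le C\sqrt\ell\,(\beta\sqrt m+M/\sqrt m)$. Apply (6) with $\mu=D$, $q(S,z)=c(f_S,z)$ and $p=2\ell$. Jensen's inequality gives $\mathrm{Var}_D(\bar q)\le\sigma^2$. By Markov's inequality, $|R(f_S)-R_m(f_S)|\le C(\beta+M/m)\ell$ with probability at least $1-\delta$. Thus (4) holds in both cases. ◇

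### 3.4 Tightness

In both examples below, $M=1$ and $z=(x,y)$ is uniform on $[0,1]\times\{-1,1\}$. Both have $\sigma=1/4$, so $\eta=4\beta\sqrt m$ and $\rho=4/\sqrt m$. Let $W=m^{-1/2}\sum_iy_i$. Cramér's theorem [18] gives, for $|t|\le m^{1/6}$,

$$\mathbf P[W>t]=\bar\Phi(t)\Big(1+O\big((1+|t|)^3/\sqrt m\big)\Big).$$

We take $0\le t\le m^{1/6}$ with $(1+t)\eta\le1$.

*The term $(1+t)\eta$ cannot be reduced.* Let $f_S(x)=\beta\,\mathbf 1\{x\in\{x_1,\dots,x_m\}\}$ and $c(f,z)=1/2-y/4-f(x)$. This algorithm is $\beta$-stable, with

$$R(f_S)-R_m(f_S)=\frac{W+\eta}{4\sqrt m},\qquad\hat\sigma_S\le\frac14 .$$

The event in (3) contains $\{W>t-\eta\}$. Also $1+(1+t)\eta/C\le\bar\Phi(t-\eta)/\bar\Phi(t)\le C$. The ratio in (3) is therefore at least

$$1+\frac{(1+t)\eta}{C}-C(1+t)^3\rho .$$

In particular, the condition $(1+t)\eta\to0$ for a normal tail cannot be weakened.

*The variance must be that of the learned function.* Let $f_S$ be the constant obtained by clipping $1/4+(\beta/2)\sum_iy_i$ to $[1/8,3/8]$, and let $c(f,z)=1/2-yf(x)$. This algorithm is $\beta$-stable and has $\sigma_S=f_S$. Its error $R(f_S)-R_m(f_S)=f_SW/\sqrt m$ has the sign of $W$ and is increasing for $W\ge0$. Since $t\eta\le1$,

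$$\mathbf P\Big[R(f_S)-R_m(f_S)>\frac{t\sigma}{\sqrt m}+\frac{\beta t^2}2\Big]=\mathbf P[W>t].$$

With the non-random $\sigma$ in place of $\hat\sigma_S$, the quantile thus contains a term of order $\beta\ln(1/\delta)$, even when the sampling term dominates. In (3) and (4), the empirical variance accounts for this term.

## 4 Confidence Intervals for Regularization Networks

### 4.1 Definitions

Let $H$ be a reproducing kernel Hilbert space whose kernel satisfies $k(x,x)\le\kappa^2$, so that $|f(x)|\le\kappa\|f\|_H$. With the squared cost $c(f,z)=(f(x)-y)^2$, a regularization network returns the minimizer $f_S$ over $H$ of $R_m(f)+\lambda\|f\|_H^2$. As in [5], we assume that $c(f_S,z)\le M$ for all $S$ and $z$.

### 4.2 Coverage study

**Theorem 4** *For a regularization network and $0<\delta\le1/2$, with probability at least $1-\delta$,*

$$R(f_S)\le R_m(f_S)+\max\Big\{\frac{t_\delta\hat\sigma_S}{\sqrt m},\ \frac{CM\kappa^2\ell}{\lambda m}\Big\}+\frac{CM}m\Big(\frac{\kappa^2}\lambda+\ell\Big).$$

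*Now let $m\to\infty$ with $\kappa$ and $M/\sigma$ bounded, and let $\lambda$ and $\delta$ vary so that $\ell=o(\min\{\lambda^2m,\ m^{1/3}\})$. Then*

$$\mathbf P\Big[|R(f_S)-R_m(f_S)|>\frac{t_\delta\hat\sigma_S}{\sqrt m}\Big]=2\delta\,(1+o(1)).$$

**Proof:** Inequality (11) of [5] states that $\|f_S-f_{S^i}\|_H\le2\sqrt M\kappa/(\lambda m)$. The two costs differ by at most $2\sqrt M\kappa\|f_S-f_{S^i}\|_H$, so we may take $\beta=4M\kappa^2/(\lambda m)$. The first claim is then (4).

Under the asymptotic assumptions, $(1+t_\delta)\eta\to0$ and $(1+t_\delta)^3\rho\to0$. The second claim follows from (3), applied to each tail. ◇

### 4.3 Discussion

Once $\lambda\sqrt m\to\infty$, the textbook normal interval computed from the training costs has asymptotically exact coverage, and no validation set is needed. This remains true, in the sense of relative error, when $\delta$ decreases as fast as Theorem 4 allows. Treating the stability term of (2) as an additive remainder would replace $\lambda^2m$ by $(\lambda^2m)^{1/3}$ in the range of $\ell$.

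The proof uses nothing about the network beyond its stability and the bound on its cost. The difference of the costs of two stable algorithms is again stable and bounded. After adding a constant to that difference, Theorem 2 therefore also justifies a paired comparison of two fixed values of $\lambda$ on the training set. In that case $\eta$ and $\rho$ must be computed from the standard deviation of the difference.

## 5 Conclusion and future work

When $\beta$ is small compared with the standard error, uniform stability determines the tail of the studentized generalization error up to a factor tending to one. The dependence of this factor on $\beta$ is optimal. In this regime, stability adds to the normal confidence bound a term that does not grow with the confidence level.

Our universal constants have not been optimized, and the one in Lemma 3 is very large. Numerical use of the finite-sample bound (4) would require a more careful computation. It would also be useful to extend (3) to stability on average, and to replace $\rho$ by a third-moment ratio. Finally, the first example of Section 3.4 relies on the bias of the empirical error. We do not know whether the leave-one-out error admits a more accurate normal approximation.
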